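\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\tw}{{\tilde{w}}}

\title{\bf Short $2$-probe smooth codes in $\ell_p$ for every $p\neq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T_1,\ldots,T_n$ be complex $m\times m$ matrices of norm at most $1$, all of whose signed sums have norm $\Omega(n)$. The decoders of a $2$-probe smooth code with constant parameters give such matrices, in every $\ell_p$ operator norm. For $p=2$ this forces $m=2^{\Omega(n)}$, which recovers the bound that Kerenidis and de Wolf proved by a quantum argument. Jain asked for a classical argument for their bound.

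We show that the exponent $2$ cannot be replaced by any other. For every fixed $p\neq2$ there are $n$ contractions on $\ell_p^m$, with $\log m\le 2^{O((\log\log n)^5)}$, all of whose signed sums have norm $(1-o(1))n$. So for $p\neq 2$ the $\ell_p$ operator norm has no matrix Chernoff bound, even allowing an arbitrary power of $\log m$ samples. Together with a theorem of Pisier, this determines for which $1<q\le p<\infty$ such a bound holds for maps from $\ell_p$ to $\ell_q$.

We also show that Shannon's inequalities for the message and code bits, the tool of Jain's own approach, cannot give a superpolynomial length bound at constant error.
\end{abstract}

\section{Introduction}
We study the following relaxation of the $2$-probe smooth codes of Katz and Trevisan~\cite{KT}. Throughout, $1/p+1/p'=1$.

\begin{definition}
\label{def:smooth}
Let $1\le p\le\infty$, $c\ge1$ and $0\le\epsilon<1/2$. A $(c,\epsilon)$ {\em smooth code in $\ell_p$} of length $m$ consists of complex $m\times m$ matrices $T_1,\ldots,T_n$, and vectors $f_x,g_x\in\CC^m$ for $x\in\{0,1\}^n$, such that:
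\begin{enumerate}
\item $\|f_x\|_p\le 1$ and $\|g_x\|_{p'}\le1$ for every $x$.
\item $\|T_i\|_{p\to p}\le c$ for every $i$.
\item $(-1)^{x_i}\,\mathrm{Re}\,(g_x^{\top}T_if_x)\ge1-2\epsilon$ for every $x$ and $i$.
\end{enumerate}
\end{definition}
{\bf Remark:} An ordinary $(2,c,\epsilon)$ smooth code is a binary code of length $m$ whose decoder for each bit reads at most two positions non-adaptively, reads each position with probability at most $c/m$, and errs with probability at most $\epsilon$. It gives a $(4c+4,\epsilon)$ smooth code in $\ell_p$ of length $2m$, for all $p$ at once (Section~\ref{sec:prelim}). The codes we construct are smooth only in the sense of Definition~\ref{def:smooth}.

\medskip
Kerenidis and de Wolf~\cite{KdW} proved by a quantum argument that ordinary $2$-probe smooth codes have exponential length. Jain~\cite{Jain} asked for a classical proof, hoping that it would extend to three probes, and gave one by entropy inequalities for error at most $c^2/8n^2$. Later proofs for constant error~\cite{BRW,Briet} avoid the language of quantum information but still work with operators on Hilbert space. In fact the matrix Khintchine inequality gives the exponential bound for every smooth code in $\ell_2$.

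It is natural to ask whether Hilbert space is needed here. For $p=1$ and $p=\infty$ there are trivial codes of length $n$. For $1<p<\infty$, however, $\ell_p$ is uniformly convex and uniformly smooth, and sums of independent vectors concentrate in it. One might expect its operators to concentrate as well, up to a power of $\log m$. Our main result is that they do not.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $n\ge4$, $0<\delta\le1$ and $\Lambda=(\log n)/\delta$. There are an $m$ with
$$\log m\le 2^{C\log^5\Lambda}$$
and complex $m\times m$ matrices $T_1,\ldots,T_n$ such that, for every $p\in[1,2-\delta]$ and every $\lambda\in\CC^n$,
$$\Big(1-\frac1\Lambda\Big)\sum_i|\lambda_i|\;\le\;\Big\|\sum_i\lambda_iT_i\Big\|_{p\to p}\;\le\;\sum_i|\lambda_i| .$$
For each such $p$ they are the matrices of a $(1,\frac{1}{2\Lambda})$ smooth code in $\ell_p$. Their transposes have the same properties in $\ell_{p'}$.
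\end{theorem}

So for each fixed $p\ne2$ there are $\exp\exp(\Omega((\log\log m)^{1/5}))$ contractions on $\ell_p^m$ among which no choice of signs produces appreciable cancellation. This number exceeds every power of $\log m$, whereas for $p=2$ it is $O(\log m)$. Real matrices can be had at the cost of a factor $2$, for real $\lambda$, by taking $\mathrm{Re}\,T_i\oplus\mathrm{Im}\,T_i$. Any family as in the theorem has $\log m=\Omega(\min\{\sqrt n,\Lambda\})$ for large $n$ (Section~\ref{sec:prelim}), so some dependence on $\delta$ is necessary.

After rescaling, ordinary smooth codes also give such matrices for maps from $\ell_p$ to $\ell_q$ whenever $q\le p$. For this whole range we get a dichotomy. Its first half follows from known results.

\begin{corollary}
\label{cor:dich}
Fix $1<q\le p<\infty$. Let $m(n)$ be the least $m$ for which there are $n$ complex $m\times m$ matrices with $\|T_i\|_{p\to q}\le1$ and $\|\sum_i\pm T_i\|_{p\to q}\ge n/2$ for all signs.
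\begin{enumerate}
\item If $q\le2\le p$, then $\log (2m(n))=\Omega(n^{1/\max\{p,q'\}})$.
\item Otherwise, $\log m(n)\le2^{O((\log\log n)^5)}$.
\end{enumerate}
The implied constants depend on $p$ and $q$.
\end{corollary}

The closest earlier work concerns cotype. Bri\"et, Naor and Regev~\cite{BNR} used Efremenko's $3$-probe codes~\cite{Efr} to show that certain {\em threefold} projective tensor products of $\ell_p$ spaces have no finite cotype. Their method does not apply to two factors, since ordinary $2$-probe codes are long. Two recent preprints~\cite{CotLp,CotH} answer questions of Pisier~\cite{Pis92} by showing that $L_p\widehat\otimes L_q$, for $1<p<2$ and $1<q<\infty$, and $\ell_2\widehat\otimes\ell_2\widehat\otimes\ell_2$ have no finite cotype. Failure of cotype by itself says nothing about dimension, and dimension is what matters for codes and for matrix concentration. We know of no earlier construction, for any $1<p<\infty$, of matrices as in Theorem~\ref{thm:main} with $\log m=n^{o(1)}$.

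Our second result concerns Jain's route. His proof uses Shannon's inequalities and three facts: the message bits $X_i$ are independent and uniform, $H(Y_j)\le1$ for each code bit $Y_j$, and $H(X_i|Y_jY_k)$ is small for $(j,k)$ in a large matching $M_i$. Once the last quantity is a positive constant, these facts and Shannon's inequalities for these $n+m$ variables are consistent with polynomial length.

\begin{theorem}
\label{thm:shannon}
Fix $0<\epsilon<1$ and let $n\ge2$. There are an $m=O_\epsilon(n^{2+1/\epsilon})$, perfect matchings $M_1,\ldots,M_n$ on $[m]$, and a monotone submodular function $h$ on the subsets of $\{X_1,\ldots,X_n,Y_1,\ldots,Y_m\}$ such that:
\begin{enumerate}
\item $h(\{X_i:i\in S\})=|S|$ for all $S\subseteq[n]$, $h\le n$ everywhere, and $h(Y_j)\le1$ for all $j$.
\item $h(X_iY_jY_k)-h(Y_jY_k)\le\epsilon$ for all $i$ and all $(j,k)\in M_i$.
\end{enumerate}
\end{theorem}

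The proof of Theorem~\ref{thm:main} has three steps. The first is the degree reduction behind the recent private information retrieval scheme of Ball, Podolskii and Prior~\cite{BPP}. Claims~\ref{claim:flat} and~\ref{claim:corr} and Lemma~\ref{lem:reduce} are their method. We include proofs because we need a version for a prescribed prime and for polynomials in many variables. The second step applies this reduction twice, to get a $2$-probe code over a large alphabet in which the longer of the two symbols read is an {\em affine function} of the decoded index. The third step stores that symbol as a basis vector and evaluates it by a restricted Fourier transform. For $p<2$ this costs a factor $1+o(1)$, by the Stein--Tomas argument in the form of Mockenhaupt and Tao~\cite{MT}. For $p=2$ it would cost at least about $\sqrt n$.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base $2$, and $\ell_p$ norms use counting measure. We have $\|T\|_{p\to q}=\|T^\top\|_{q'\to p'}$. We use the Riesz--Thorin interpolation theorem freely. The matrix Khintchine inequality~\cite[Theorem 4.1.1]{Tropp} says that if $T_1,\ldots,T_n$ are $m\times m$ matrices with $\|T_i\|_{2\to2}\le c$, then for uniformly random signs
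\begin{equation}
\label{eqn:nck}
\E\,\Big\|\sum_i\pm T_i\Big\|_{2\to2}\le c\sqrt{2n\ln(2m)} .
\end{equation}
In a smooth code in $\ell_2$ every signed sum has norm at least $(1-2\epsilon)n$, so $\ln(2m)\ge(1-2\epsilon)^2n/2c^2$. The norms $\|\cdot\|_{p\to p}$ and $\|\cdot\|_{2\to2}$ differ by a factor of at most $m^{|1/p-1/2|}$. Hence matrices as in Theorem~\ref{thm:main} satisfy $n/2\le m^{\delta}\sqrt{2n\ln(2m)}$, which gives the lower bound stated after the theorem.

Next we justify the Remark after Definition~\ref{def:smooth}. Write the codeword as $y\in\{\pm1\}^m$. Add uniformly random dummy probes so that the decoder always reads an ordered pair $(j,k)$. Each of $j,k$ takes any given value with probability at most $(c+1)/m$. Given $(j,k)$, the expected $\pm1$ output is a combination of $1,y_j,y_k,y_jy_k$ with coefficients in $[-1,1]$. So the overall expected output is $z^\top Bz$, where $z=(y,1,\ldots,1)\in\{\pm1\}^{2m}$ and all absolute row and column sums of $B$ are at most $2(c+1)/m$. Take $T_i=2mB$, $f_x=z/(2m)^{1/p}$ and $g_x=z/(2m)^{1/p'}$.

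Let $\F$ be the field of odd prime order $P$, and let $\omega=e^{2\pi \sqrt{-1}/P}$. For a nondegenerate quadratic form $Q$ on $\F^r$ and any $y\in\F^r$ we have the Gauss sum
\begin{equation}
\label{eqn:gauss}
\Big|\sum_{w\in\F^r}\omega^{Q(w)+\langle y,w\rangle}\Big|=P^{r/2}.
\end{equation}

For a Boolean vector $u$ write $u_S=\prod_{i\in S}u_i$ and $\chi_S(u)=\prod_{i\in S}(1-2u_i)$, and let $u|_S$ be its restriction to $S$. Both families are bases for the $\F$-valued functions on the cube, and they define the same notion of degree. A function $F:\{0,1\}^N\times\{0,1\}^H\to\F$ has {\em type} $(a,D)$ if it is a linear combination of terms $\chi_S(u)\gamma_R$ with $|S|\le a$ and $|R|\le D$. We call the bits of $u$ {\em public} and those of $\gamma$ {\em hidden}.

\section{Proof of Theorem~\ref{thm:main}}

The first claim says that a monomial can be made flat at all Boolean points with only an additive increase in degree.

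\begin{claim}
\label{claim:flat}
Let $R\subseteq[H]$ and $d\ge0$. There is a $\Phi\in\F[y_1,\ldots,y_H]$ of degree at most $|R|+2d$ such that, for every $\gamma\in\{0,1\}^H$, the polynomial $\Phi(\gamma+b)-\gamma_R$ in $b$ has no monomial of degree at most $d$.
\end{claim}
\begin{proof}
Let $s(e)=\sum_{k\ge0}\binom{2k}{k}e^k$, so that $s(e)^2(1-4e)=1$. Consider
$$\prod_{j\in R}\Big(\tfrac12+(y_j-\tfrac12)\,s(e_j)\Big).$$
Keep the terms of total degree at most $d$ in the $e_j$, and then substitute $e_j=y_j-y_j^2$. The result $\Phi$ has degree at most $|R|+2d$.

Now put $y=\gamma+b$. Then $e_j$ is divisible by $b_j$. So the full product is a power series in $b$, and it differs from $\Phi(\gamma+b)$ only in degrees above $d$. Since $1-4e_j=(2y_j-1)^2$, the series $(y_j-\frac12)s(e_j)$ has square $\frac14$. It is therefore constant, and equals its constant term $\gamma_j-\frac12$. Hence the full product is $\gamma_R$.
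\end{proof}

The next claim is an explicit, slightly weaker form of the correlation lemma of~\cite{BPP}, which adapts a construction of Sherstov~\cite{She}.

\begin{claim}
\label{claim:corr}
Let $1\le d\le E<\min\{P,2^\ell\}$ and $s\ge(\ell+1)(d+1)$. There are a linear form $z$ on $\{0,1\}^s$ and a function $\mu:\{0,1\}^s\to\F$ such that
$$\sum_u\mu(u)z(u)^E=1\qquad\mbox{and}\qquad\sum_u\mu(u)Q(u)z(u)^e=0$$
whenever $\deg Q\le d$ and $0\le e<E-d$.
\end{claim}
\begin{proof}
Read $(d+1)\ell$ of the coordinates as the binary digits of integers $X_0,\ldots,X_d\in[0,2^\ell)$, and $d$ further coordinates as a string $Y\in\{0,1\}^d$. Let
$$z=X_0+\cdots+X_d-2^\ell|Y|,$$
where $|Y|$ is the Hamming weight. For $0\le j\le E$ define a distribution $\nu_j$ as follows. Choose the $X_i$ uniformly subject to $\sum_iX_i\equiv j\pmod{2^\ell}$. The carry $\kappa=(\sum_iX_i-j)/2^\ell$ lies in $\{0,\ldots,d\}$. Choose $Y$ uniformly of weight $\kappa$, and set all other coordinates to $0$. Then $z=j$ on the support of $\nu_j$.

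We show that for a monomial $Q$ of degree at most $d$, the expectation $\E_{\nu_j}Q$ is a polynomial in $j$ of degree at most $d$. If $Q$ involves one of the coordinates set to $0$, the expectation is $0$. Otherwise, say $Q$ contains $g$ bits of $Y$. Given the $X_i$, the product of these bits has expectation $\binom{\kappa}{g}/\binom dg$, which is a polynomial of degree $g$ in $j,X_0,\ldots,X_d$. So the conditional expectation of $Q$ is a sum of terms, each a power $j^k$ with $k\le d$ times a function of at most $d$ of the $X_i$. Under every $\nu_j$, any $d$ of the $X_i$ are independent and uniform. The assertion follows.

All denominators that occur divide a power of $2\cdot d!$, so we may reduce modulo $P$. Put
$$\mu=\frac1{E!}\sum_{j=0}^E(-1)^{E-j}\binom Ej\nu_j .$$
Then $\sum_u\mu Qz^e$ is $1/E!$ times the $E$-th finite difference of $j^e\,\E_{\nu_j}Q$. This is $0$ if $e+d<E$, and it is $1$ if $Q=1$ and $e=E$.
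\end{proof}

With these two claims we can lower the public degree of a function, by subtracting a function of $u$ and of a uniformly distributed string.

\begin{lemma}
\label{lem:reduce}
Let $N,H\ge1$, $L\ge2$ and $P>3L$. There are a $t=O(\log L)$, a finite set $\Omega$, and maps
$$v:\{0,1\}^N\times\{0,1\}^H\times\Omega\to\Omega,\qquad\Gamma:\{0,1\}^H\times\Omega\to\{0,1\}^{H'}$$
such that:
\begin{enumerate}
\item $\log|\Omega|\le H'\le H\,(3N\lceil\log P\rceil)^{O(\log^2L)}$.
\item For all $u$ and $\gamma$, the map $v(u,\gamma,\cdot)$ is a permutation of $\Omega$.
\item For every $F$ of type $(L,L)$ there are a function $A$, and a function $F'$ of type $(t,3L)$, such that for all $u,\gamma$ and $\beta\in\Omega$,
$$F(u,\gamma)=A(u,v(u,\gamma,\beta))+F'(u,\Gamma(\gamma,\beta)).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\lceil\log(3L+1)\rceil$ and $t=2(\ell+2)$. We proceed in stages. A stage starts with a function of type $(a,D)$, where $D+2a=3L$, and with some number $H_0$ of hidden bits $\gamma$. Initially $a=D=L$. If $a<t$ we stop. Otherwise put
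$$d=\Big\lfloor\frac a{\ell+2}\Big\rfloor-1,\qquad E=D+2d .$$
Then $d\ge1$, $d\ge a/(3\ell+6)$ and $E\le3L$.

The stage takes fresh {\em pads} $\beta_0,\ldots,\beta_N\in\F^{H_0}$ and forms the {\em words}
$$v_i=\beta_i+u_i\gamma\qquad(0\le i\le N),$$
where $u_0=1$. The hidden bits of the next stage are the old ones together with the binary digits of the pads. For an affine function $z(u)=\sum_i\theta_iu_i$ write $v_z=\sum_i\theta_iv_i$ and $\beta_z=\sum_i\theta_i\beta_i$. Then $v_z=z(u)\gamma+\beta_z$.

Expand the current function into terms $\chi_S(u)\gamma_R$. We leave alone those with $|S|\le a-d$. Consider a term with $s=|S|>a-d$. Then $s\ge(\ell+1)(d+1)$, so Claim~\ref{claim:corr} gives $z$ and $\mu$ on $\{0,1\}^S$. For $\sigma\in\{0,1\}^S$ let
$$z_\sigma(u)=z(u|_S\oplus\sigma),\qquad W_\sigma(u)=\chi_S(u)\,\mu(u|_S\oplus\sigma).$$
Each $z_\sigma$ is affine, and
\begin{equation}
\label{eqn:W}
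\sum_\sigma W_\sigma z_\sigma^E=\chi_S,\qquad\quad\deg(W_\sigma z_\sigma^e)<s-d\quad\mbox{for }0\le e<E-d .
\end{equation}
For the second statement, note that by Claim~\ref{claim:corr} the expansion of $\mu z^e$ involves only characters $\chi_B$ with $|B|>d$. Shifting by $\sigma$ preserves this, and multiplying by $\chi_S$ turns $\chi_B$ into $\chi_{S\setminus B}$.

Take $\Phi$ from Claim~\ref{claim:flat}. It has degree at most $E$, so $G(\zeta,y)=\zeta^E\Phi(y/\zeta)$ is a polynomial. Write $\Phi(\gamma+b)=\sum_k\Phi_k(\gamma,b)$, with $\Phi_k$ homogeneous of degree $k$ in $b$. For Boolean $\gamma$,
$$G(\zeta,\zeta\gamma+b)=\zeta^E\gamma_R+\sum_{k=d+1}^E\zeta^{E-k}\,\Phi_k(\gamma,b).$$
Substitute $\zeta=z_\sigma(u)$ and $b=\beta_{z_\sigma}$, multiply by $W_\sigma(u)$, and sum over $\sigma$. By (\ref{eqn:W}),
$$\chi_S(u)\gamma_R=\sum_\sigma W_\sigma(u)\,G(z_\sigma(u),v_{z_\sigma})-\sum_\sigma\sum_{k=d+1}^EW_\sigma(u)z_\sigma(u)^{E-k}\,\Phi_k(\gamma,\beta_{z_\sigma}).$$
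The first sum depends only on $u$ and the words, and we add it to $A$. The second has public degree less than $a-d$, again by (\ref{eqn:W}). Its degree in the new hidden bits is at most $E$, because $\Phi_k$ has total degree at most $E$ and each pad is linear in its binary digits. So the stage leaves a function of type $(a-d,D+2d)$.

Since $d\ge a/(3\ell+6)$, we stop after $O(\log^2L)$ stages. Each stage multiplies the number of hidden bits by at most $3N\lceil\log P\rceil$. Let $\beta$ be the list of all pads, $v$ the list of all words, and $\Gamma$ the final list of hidden bits. These do not depend on $F$, and $\Gamma$ does not depend on $u$. Every word is its own pad plus a function of $u$, the original $\gamma$ and the pads of earlier stages, which gives Part 2.
\end{proof}

Lemma~\ref{lem:reduce} leaves a remainder of logarithmic degree. This is too much for us: the number of possible remainders must be close to the number of indices. The following main lemma makes the remainder affine.

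\begin{lemma}
\label{lem:affine}
Let $r\ge256$ and $r^2<P\le2r^2$. There are a set $\cR$ with $\log|\cR|\le2^{O(\log^5r)}$, and permutations $\pi_w$ of $\cR$ for $w\in\F^r$, with the following property. For every $\phi:\F^r\to\F$ there is an $A:\cR\to\F$ such that, for every $\rho\in\cR$, the function
$$w\;\mapsto\;A(\pi_w(\rho))-\phi(w)$$
is affine on $\F^r$.
\end{lemma}
\begin{proof}
We first construct a {\em query} $\tau(w,\rho)$, where $\rho$ is a uniformly random element of a set $\cR$. The query will not depend on $\phi$, and its distribution will not depend on $w$. Let $N=r\lceil\log P\rceil$. Since $r\ge256$ we have $P>9N$.

\medskip\noindent{\bf First level.} Choose $\alpha\in\F^r$ uniformly and put $\tw=w+\alpha$. Let $u,\gamma\in\{0,1\}^N$ be the binary digits of $\tw$ and of $\alpha$. Then $\phi(w)=F(u,\gamma)$ for a function $F$ of type $(N,N)$. Apply Lemma~\ref{lem:reduce} with $L=N$ and uniform $\beta$. Write $v=v(u,\gamma,\beta)$ and $\gamma'=\Gamma(\gamma,\beta)\in\{0,1\}^{H_1}$, where $H_1\le2^{O(\log^3r)}$.

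A monomial of degree at most $t=O(\log r)$ in $u$ depends on at most $t$ coordinates of $\tw$. So we can write
\begin{equation}
\label{eqn:first}
\phi(w)=A_1(u,v)+\sum_{(I,\xi)}\mathbf 1[\tw|_I=\xi]\;c_{I,\xi}(\gamma').
\end{equation}
Here $I\subseteq[r]$ with $1\le|I|\le t$, $\xi\in\F^I$, and each $c_{I,\xi}$ has degree at most $3N$. There are at most $(1+rP)^t=2^{O(\log^2r)}$ pairs $(I,\xi)$. Note that $\gamma'$ does not depend on $w$.

\medskip\noindent{\bf Second level.} We treat each pair $(I,\xi)$ with fresh randomness, and drop the pair from the notation. Choose $\alpha'\in\{0,1\}^{H_1}$ uniformly and put $u'=\gamma'\oplus\alpha'$. The function $c(u'\oplus\alpha')$ has type $(3N,3N)$, with $u'$ public and $\alpha'$ hidden. Apply Lemma~\ref{lem:reduce} with $L=3N$ and uniform $\beta'\in\Omega'$, and let $v'$ be the resulting string. Expanding the remainder in monomials of $u'$ gives
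\begin{equation}
\label{eqn:second}
c(\gamma')=A_2(u',v')+\langle b,\,c'(\alpha',\beta')\rangle .
\end{equation}
Here $b\in\F^B$ lists the monomials of degree $O(\log r)$ in $u'$, so $B\le2^{O(\log^4r)}$, and $c'$ is a function with values in $\F^B$. Also $\log|\Omega'|\le2^{O(\log^5r)}$.

Finally choose a uniformly random linear map $Z:\F^I\to\F^B$, and let
$$b(w)=b+Z(\tw|_I-\xi).$$
We associate a message and a value with the pair $(I,\xi)$:
\begin{itemize}
\item If $\tw|_I=\xi$, the message is $(u',v')$ and the value is $A_2(u',v')$.
\item If $\tw|_I\ne\xi$, the message is $(\alpha',\beta',b(w))$ and the value is $-\langle b(w),c'(\alpha',\beta')\rangle$.
\end{itemize}
By (\ref{eqn:second}), in both cases the value equals
\begin{equation}
\label{eqn:value}
\mathbf 1[\tw|_I=\xi]\,c(\gamma')-\langle b(w),c'(\alpha',\beta')\rangle .
\end{equation}

\medskip\noindent{\bf The query.} Let $\rho$ consist of $\alpha$, $\beta$ and all the triples $(\alpha',\beta',Z)$. Then $\log|\cR|\le2^{O(\log^5r)}$. Let $\tau(w,\rho)$ consist of $\tw$, $v$ and all the messages. Let $V(\tau)$ be $A_1(u,v)$ plus the sum of all the values. For a fixed $\phi$ this is a function of $\tau$ alone. By (\ref{eqn:first}) and (\ref{eqn:value}),
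$$V(\tau(w,\rho))-\phi(w)=-\sum_{(I,\xi)}\langle b(w),c'(\alpha',\beta')\rangle .$$
For fixed $\rho$, the vectors $b$ and $c'(\alpha',\beta')$ do not depend on $w$. So the right side is affine in $w$.

It remains to check the distribution of $\tau$. For every $w$, the pair $(\tw,v)$ is uniform, by Part 2 of Lemma~\ref{lem:reduce}. Given $w$, $\alpha$ and $\beta$, the messages are independent, and the case that each falls into is determined by $\tw$. In the first case $u'$ is uniform, and $v'$ is uniform given $\alpha'$. In the second case $(\alpha',\beta')$ is uniform, and $b(w)$ is uniform given $(\alpha',\beta')$, because $Z$ is applied to a nonzero vector. So in either case the message is uniform on a fixed set, and the distribution of $\tau$ does not depend on $w$.

Consequently, corresponding fibres of $\tau(w,\cdot)$ and $\tau(0,\cdot)$ have equal sizes. Hence there is a permutation $\pi_w$ of $\cR$ with $\tau(w,\rho)=\tau(0,\pi_w(\rho))$ for all $\rho$. Take $A(\rho)=V(\tau(0,\rho))$.
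\end{proof}

The last ingredient is where $p<2$ is used. For $h:\F^r\to\CC$ let $\hat h(w)=\sum_yh(y)\,\omega^{\langle y,w\rangle}$.

\begin{lemma}
\label{lem:restrict}
Let $n\ge2$, $0<\delta\le1$ and $r\ge(4/\delta)(\log n+3)$. There are disjoint nonempty sets $U_1,\ldots,U_n\subseteq\F^r$ such that, for every $i$, every $p\in[1,2-\delta]$ and every $h$,
$$\Big(\E_{w\in U_i}|\hat h(w)|^2\Big)^{1/2}\le(1-P^{-2})^{-1}\,\|h\|_p .$$
\end{lemma}
\begin{proof}
Let $J=P^r$, and let $K=P^k$ be the least power of $P$ that is at least $n$. Put $\eta=KJ^{-\delta/4}$. Since $K\le nP$, we have $\eta\le P^{-2}$.

Identify $\F^r$ with the field of order $J$, and fix a linear surjection $\psi:\F^r\to\F^k$. The $U_i$ will be $n$ of the $K$ sets $U=\{w:\psi(w^2)=c\}$, $c\in\F^k$. Fix such a set and let
$$\mu(w)=\frac KJ\,\mathbf 1_U(w)=\frac1J\sum_{s\in\F^k}\omega^{\langle s,\,\psi(w^2)-c\rangle}.$$
For $s\ne0$ we have $\langle s,\psi(w^2)\rangle=\mathrm{Tr}(\theta w^2)$ for some $\theta\ne0$, and this quadratic form is nondegenerate. So by (\ref{eqn:gauss}), the function $\nu=\hat\mu-\mathbf 1_{\{0\}}$ satisfies $|\nu|\le KJ^{-1/2}\le\eta$. In particular $\sum_w\mu(w)\ge1-\eta$, and $U$ is nonempty.

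Let $M$ be the matrix with entries $\nu(y-y')$. Then $\|M\|_{1\to\infty}\le KJ^{-1/2}$. Its eigenvectors are the characters and its eigenvalues are the numbers $J\mu(w)-1$, so $\|M\|_{2\to2}\le K$. By interpolation,
$$\|M\|_{p\to p'}\le KJ^{-(2/p-1)/2}\le\eta ,$$
since $2/p-1\ge\delta/2$. Therefore
$$\sum_w\mu(w)|\hat h(w)|^2=\|h\|_2^2+\sum_{y,y'}h(y)\overline{h(y')}\,\nu(y-y')\le(1+\eta)\|h\|_p^2 .$$
Divide by $\sum_w\mu(w)$, and use $(1+\eta)/(1-\eta)\le(1-\eta)^{-2}$.
\end{proof}

We can now write down the matrices.

\medskip
\begin{proof} {\bf[Theorem~\ref{thm:main}]}
Let $r=\max\{256,\lceil(4/\delta)(\log n+3)\rceil\}$, so that $4\Lambda\le r=O(\Lambda)$. Choose a prime $P$ with $r^2<P\le2r^2$. Take $\cR$ and $\pi_w$ from Lemma~\ref{lem:affine}, and the sets $U_i$ from Lemma~\ref{lem:restrict}.

View a vector $h\in\CC^{\cR\times\F^r}$ as a family of functions $h_\rho:\F^r\to\CC$. Define $S_i:\CC^{\cR\times\F^r}\to\CC^{\cR}$ by
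$$(S_ih)(\sigma)=\E_{w\in U_i}\ \hat h_{\pi_w^{-1}(\sigma)}(w).$$
Let $T_i=(1-P^{-2})S_i$, padded with zero rows to a square matrix of size $m=|\cR|P^r$. Then $\log m\le2^{O(\log^5\Lambda)}$.

For $p\in[1,2-\delta]$ we have
\begin{eqnarray*}
\|S_ih\|_p^p&\le&\sum_\sigma\E_{w\in U_i}\big|\hat h_{\pi_w^{-1}(\sigma)}(w)\big|^p\quad\mbox{(by convexity)}\\
&=&\sum_\rho\E_{w\in U_i}|\hat h_\rho(w)|^p\quad\mbox{(each $\pi_w$ is a permutation)}\\
&\le&(1-P^{-2})^{-p}\sum_\rho\|h_\rho\|_p^p\quad\mbox{(by Lemma~\ref{lem:restrict} and $p\le2$).}
\end{eqnarray*}
So $\|T_i\|_{p\to p}\le1$, which gives the upper bound.

Now let $\xi\in\F^n$. Put $\phi(w)=-\xi_i$ for $w\in U_i$, and $\phi(w)=0$ outside these sets. By Lemma~\ref{lem:affine} there are $A$, and $c_\rho\in\F$ and $y_\rho\in\F^r$ for $\rho\in\cR$, such that
$$A(\pi_w(\rho))-\phi(w)=c_\rho+\langle y_\rho,w\rangle\qquad\mbox{for all }w,\rho .$$
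Define $h_\rho=\omega^{c_\rho}\mathbf 1_{\{y_\rho\}}$ and $g(\sigma)=\omega^{A(\sigma)}$. For $w\in U_i$ we get $\hat h_\rho(w)=\omega^{A(\pi_w(\rho))+\xi_i}$. Hence
\begin{equation}
\label{eqn:main}
S_ih=\omega^{\xi_i}g\quad\mbox{for all }i,\qquad\quad\|h\|_p=\|g\|_p=|\cR|^{1/p}.
\end{equation}
Given $\lambda$, choose $\xi$ so that each nonzero $\lambda_i\omega^{\xi_i}$ has argument in $[-\pi/P,\pi/P]$. Then (\ref{eqn:main}) gives
$$\Big\|\sum_i\lambda_iT_i\Big\|_{p\to p}\ge(1-P^{-2})\cos(\pi/P)\sum_i|\lambda_i|\ge\Big(1-\frac6{P^2}\Big)\sum_i|\lambda_i| ,$$
and $6/P^2\le1/\Lambda$.

For the code, given $x\in\{0,1\}^n$ take $\xi_i=x_i(P-1)/2$, $f_x=h/|\cR|^{1/p}$ and $g_x=\bar g/|\cR|^{1/p'}$. Then $g_x^\top T_if_x=(1-P^{-2})\omega^{\xi_i}$, and $(-1)^{x_i}\mathrm{Re}\,\omega^{\xi_i}\ge\cos(\pi/P)$. For the transposes, exchange $f_x$ and $g_x$.
\end{proof}

\begin{proof} {\bf[Corollary~\ref{cor:dich}]}
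{\bf Part 2:} By transposition we may assume $q\le p<2$. Take the matrices above with $\delta=2-p$. They have only $|\cR|$ nonzero rows, so H\"older's inequality gives $\|T_i\|_{p\to q}\le|\cR|^{1/q-1/p}$. In (\ref{eqn:main}) we have $\|g\|_q/\|h\|_p=|\cR|^{1/q-1/p}$. So the matrices $|\cR|^{1/p-1/q}\,T_i$ are as required.

{\bf Part 1:} This is the argument of~\cite{BNR}. Let $s=\max\{p,q'\}$, and let $\mathcal X=\ell_p^m\widehat\otimes\ell_{q'}^m$, whose dual norm is $\|\cdot\|_{p\to q}$. Since $2\le p,q'<\infty$, the space $\mathcal X$ has cotype $s$ with a constant independent of $m$~\cite[Final Remarks (ii)]{Pis92}.

For $x\in\{\pm1\}^n$ choose a unit vector $e_x\in\mathcal X$ on which $\sum_ix_iT_i$ takes a real value of at least $n/2$. Put $b_i=\E_x\,x_ie_x$. Then $\sum_i\|b_i\|\ge n/2$. By Pisier's bound~\cite{Pis80}, the Rademacher projection on $\mathcal X$-valued functions has $L_2$ norm $O(\log(1+\dim\mathcal X))$. Hence
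$$\frac{n^{1/s}}2\le\Big(\sum_i\|b_i\|^s\Big)^{1/s}\le O(1)\,\Big(\E_x\Big\|\sum_ix_ib_i\Big\|^2\Big)^{1/2}\le O(\log 2m).$$
\end{proof}

\section{Proof of Theorem~\ref{thm:shannon}}
The function $h$ is a truncated predimension in the style of Hrushovski~\cite{Hru}. Csirmaz~\cite{Csi} proved a limitation of the same kind for secret sharing. Let $s=\lfloor2n/\epsilon^2\rfloor$, and let $m$ be the least even integer that is at least $s\,(9(3n)^{1+\epsilon})^{1/\epsilon}$.

\begin{claim}
\label{claim:sparse}
There are perfect matchings $M_1,\ldots,M_n$ on $[m]$ such that every set of $a\le s$ vertices spans at most $(1+\epsilon)a$ of their edges, counted with multiplicity.
\end{claim}
\begin{proof}
Choose the matchings independently and uniformly. Any $k\le m/4$ specified edges of specified matchings are all present with probability at most $(2/m)^k$. Take $k=\lceil(1+\epsilon)a\rceil$. The probability that some set of $a\ge1$ vertices spans $k$ edges is at most
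$$\Big(\frac{3m}a\Big)^a\Big(\frac{3na^2}{2k}\cdot\frac2m\Big)^k\le\Big(3\,(3n)^{1+\epsilon}(a/m)^\epsilon\Big)^a\le3^{-a}.$$
These probabilities sum to less than $1$.
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:shannon}]}
Write a set of symbols as $B=(S,A)$, with $S\subseteq[n]$ and $A\subseteq[m]$. Let $e(B)$ count the triples $\{X_i,Y_j,Y_k\}\subseteq B$ with $(j,k)\in M_i$. Put
$$\Delta(B)=|S|+|A|-(1-\epsilon)\,e(B).$$
Since $e$ is supermodular, $\Delta$ is submodular. Call $B$ {\em small} if $|A|\le s$. By Claim~\ref{claim:sparse}, small sets satisfy
\begin{equation}
\label{eqn:predim}
\Delta(B)\ge|S|+\epsilon^2|A| .
\end{equation}
Let $h(B)$ be the minimum of $n$ and of the values $\Delta(B')$ over all small $B'\supseteq B$. Then $h$ is monotone, and Part 1 follows from (\ref{eqn:predim}).

To check submodularity, take $B_1$ and $B_2$. If either has value $n$, the inequality follows from monotonicity. Otherwise, by (\ref{eqn:predim}), their minimizers $B_1',B_2'$ each contain fewer than $n/\epsilon^2$ of the $Y_j$. So $B_1'\cup B_2'$ is small, and
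$$h(B_1\cup B_2)+h(B_1\cap B_2)\le\Delta(B_1'\cup B_2')+\Delta(B_1'\cap B_2')\le h(B_1)+h(B_2).$$

Finally let $(j,k)\in M_i$. Then $h(X_iY_jY_k)\le2+\epsilon$. Every small set with $|A|\ge2$ has $\Delta\ge2$. This is clear if $S=\emptyset$, follows from $e(B)\le|A|/2$ if $|S|=1$, and follows from (\ref{eqn:predim}) if $|S|\ge2$. So $h(Y_jY_k)\ge2$, which gives Part 2.
\end{proof}

\section{Conclusion}
Two natural replacements for the quantum argument are now ruled out. One is a concentration inequality for contractions on $\ell_p$ with a fixed $p\neq2$. The other is an argument at constant error from Shannon's inequalities for the message and code bits. Classical proofs that use more of the structure of a binary code are not excluded.

Our construction does not apply to maps from $\ell_p$ to $\ell_q$ with $p<q$, or to trilinear forms on Hilbert space. We do not know whether subexponential length is possible there. We also do not know whether the dimension in Theorem~\ref{thm:main} can be made polynomial in $n$ for a fixed $1<p<2$.

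\begin{thebibliography}{99}

\bibitem{BPP} M. Ball, V. Podolskii and M. Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem{BRW} A. Ben-Aroya, O. Regev and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. {\em FOCS}, 2008.

\bibitem{Briet} J. Bri\"et. On embeddings of $\ell_1^k$ from locally decodable codes. arXiv preprint, 2016.

\bibitem{BNR} J. Bri\"et, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. arXiv:1208.0539, 2012.

\bibitem{CotH} Cotype of triple projective tensor products of Hilbert spaces. arXiv:2612.23743, 2026.

\bibitem{Csi} L. Csirmaz. The size of a share must be large. {\em J. Cryptology} 10, 1997.

\bibitem{Efr} K. Efremenko. 3-query locally decodable codes of subexponential length. {\em STOC}, 2009.

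\bibitem{CotLp} Failure of finite cotype in projective tensor products of $L_p$ spaces. arXiv:2612.25963, 2026.

\bibitem{Hru} E. Hrushovski. A new strongly minimal set. {\em Ann. Pure Appl. Logic} 62, 1993.

\bibitem{Jain} R. Jain. Towards a classical proof of exponential lower bound for 2-probe smooth codes. arXiv preprint, July 2006.

\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. {\em STOC}, 2000.

\bibitem{KdW} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. {\em J. Comput. System Sci.} 69, 2004.

\bibitem{MT} G. Mockenhaupt and T. Tao. Restriction and Kakeya phenomena for finite fields. {\em Duke Math. J.} 121, 2004.

\bibitem{Pis80} G. Pisier. Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert. {\em Ann. Sci. \'Ecole Norm. Sup.} 13, 1980.

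\bibitem{Pis92} G. Pisier. Random series of trace class operators. {\em Proceedings IV CLAPEM}, 1992. arXiv:1103.2090.

\bibitem{She} A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. {\em Combinatorica} 33, 2013.

\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. {\em Found. Trends Mach. Learn.} 8, 2015.

\end{thebibliography}

\end{document}
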